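# On a Shorter Proof of Convergence for Layer-wise Compressed Communication in Distributed Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training often compresses stochastic gradients one layer at a time, both at the workers and at the master. Dutta et al. (2020) proved an $\mathcal O(1/\sqrt K)$ rate for this scheme, for biased and unbiased compression, with a noise bound no larger than that of entire-model compression. Their proof uses two lemmas, a one-step recurrence, and two separate arguments that unroll it.

In this paper, we obtain the whole theorem from one inequality, which holds for every step-size and follows from two displayed estimates. Each case of the theorem is a substitution into this inequality, and the original constants are preserved. The cancellation on which the original proof of the general case rests turns out to be unnecessary for the rate, as does its step-size cap. We also correct the sign of a residual term in the published statement.

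## 1 Introduction

When a network is trained on many machines, exchanging gradients can cost more than computing them. Compression lowers this cost by dropping coordinates (Alistarh et al. 2018) or by rounding them (Alistarh et al. 2017; Bernstein et al. 2018).

Dutta et al. (2020) analyzed stochastic gradient descent (SGD) with such operators applied to each layer, in both directions of communication. They assume that the compressed gradient is a descent direction on average, with a gain measured by a power $\alpha\in(0,2]$ of the gradient norm. Their main theorem has three parts:

- a rate for $\alpha=2$ (their Proposition 2);
- a rate for general $\alpha$ under bounded gradients (their Proposition 3);
- a comparison of the resulting noise bound with that of entire-model compression.

We know of no other proof of the full theorem. The closest short arguments are those for biased SGD by Bottou, Curtis, and Nocedal (2018, Theorem 4.8), Ajalloeian and Stich (2020), and Demidovich et al. (2023). They treat only $\alpha=2$, and they assume a moment bound on the update, which here has to be derived. The layer-wise analyses of Shi et al. (2019) and Duric et al. (2026) concern a different algorithm, with error feedback.

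This leaves two questions. First, do the two rates need separate proofs? Second, must the second-order error be cancelled against the descent term, as it is at every iteration of the original proof? We answer both in the negative, with the following contributions.

**One inequality for all cases:** We bound the average $\alpha$-th moment of the gradient in terms of its average second moment (Theorem 1). For $\alpha=2$ these moments coincide. Under a gradient bound, the second moment is at most a constant. These two observations give the two rates. The complete proof is Appendix A.1, and it invokes no outside lemma.

**Fewer hypotheses:** The general rate needs no step-size cap. A separate short argument also removes the gradient bound, at the price of a constant factor.

The simplification comes from removing steps, and we claim no new analytic tool. Our first estimate is the computation behind Lemma 3 of Dutta et al., done directly. Our second is the classical descent inequality, summed before expectations are taken, as in Ghadimi and Lan (2013). For $\alpha=2$ alone, the rest of the argument is in substance the textbook one.

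## 2 Preliminaries

A group of $n$ workers minimizes the possibly non-convex function
$$
f(x)=\frac1n\sum_{i=1}^n\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi),\qquad x\in\mathbb R^d=\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_L},
$$
where $\mathcal D_i$ describes the data of worker $i$ and the $L$ factors are the layers.

**Notations.** We abbreviate $f_k=f(x_k)$ and $\nabla f_k=\nabla f(x_k)$. Worker $i$ has stochastic gradient $g_k^i$ at iteration $k$, and $g_k^{i,j}$ is its $j$-th layer. For a positive definite $\mathbf M$, let $\|v\|_{\mathbf M}^2=v^\top\mathbf Mv$. The unmarked symbol $\|\cdot\|$ is reserved for the norm in Assumption 6. Asymptotic notation refers to $K\to\infty$ with the problem constants fixed.

## 3 Layer-wise Gradient Compression

Each worker applies an operator $Q_{W|j}$ to layer $j$. The master averages the messages and applies $Q_{M|j}$. With step-size $\eta>0$, one iteration is
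$$
\tilde g_k^j=Q_{M|j}\Big(\frac1n\sum_{i=1}^nQ_{W|j}(g_k^{i,j})\Big),\qquad 
\tilde g_k=(\tilde g_k^1,\dots,\tilde g_k^L),\qquad x_{k+1}=x_k-\eta\tilde g_k. \tag{1}
$$
Entire-model compression is the case $L=1$. The random bits of each operator are independent of the pair formed by $x_k$ and the operator's input.

We start at $x_1$, which may be random with $\mathbb E\|x_1\|_2^2$ bounded independently of $K$. This also covers starting from a fixed $x_0$ and averaging from $k=1$, as Dutta et al. do.

### 3.1 Setup

The assumptions and their numbering are those of Dutta et al. Using the constants of Assumption 5, put
$$
\lambda_j=(1+\Omega_M^j)(1+\Omega_W^j),\qquad \mathbf A=\operatorname{diag}(\lambda_1\mathbf I_{d_1},\dots,\lambda_L\mathbf I_{d_L}).
$$

**Assumption 1** (Lower bound). $f\ge f^\star$ for some $f^\star\in\mathbb R$.

**Assumption 2** (Smoothness). For some $\mathcal L>0$ and all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|_2\le\mathcal L\|x-y\|_2$.

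**Assumption 3** (Unbiasedness). $\mathbb E\big(\frac1n\sum_ig_k^i\mid x_k\big)=\nabla f_k$.

Assumption 3 is needed only to check Assumption 6 for particular operators.

**Assumption 4** (Growth). For some $\rho,\sigma\ge0$ and all $k$,
$$
\frac1n\sum_{i=1}^n\mathbb E\|g_k^i\|_{\mathbf A}^2\le\rho\,\mathbb E\|\nabla f_k\|_{\mathbf A}^2+\sigma^2 .
$$

Dutta et al. state this condition for a generic stochastic gradient, conditionally on $x_k$, and apply it to every worker. The averaged form above is weaker.

**Assumption 5** (Compression). There are $\Omega_W^j,\Omega_M^j\ge0$ such that, for all $v\in\mathbb R^{d_j}$,
$$
\mathbb E\|Q_{W|j}(v)\|_2^2\le(1+\Omega_W^j)\|v\|_2^2,\qquad \mathbb E\|Q_{M|j}(v)\|_2^2\le(1+\Omega_M^j)\|v\|_2^2 .
$$

**Assumption 6** (Descent). For some norm $\|\cdot\|$, exponent $\alpha\in(0,2]$, and real numbers $R_k$,
$$
\mathbb E\big[\tilde g_k^\top\nabla f_k\big]\ge\mathbb E\|\nabla f_k\|^\alpha+R_k .
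$$

Dutta et al. adapted this last condition from Bergou, Gorbunov, and Richtárik (2019).

## 4 Convergence Analysis

Assumptions 1, 2, 4, 5 and 6 are in force throughout this section, and Appendix A contains the proofs. Fix $C>0$ with $\|v\|_{\mathbf A}^2\le C\|v\|^2$ for all $v$, and let $\Delta=\mathbb Ef_1-f^\star$. Define
$$
S_p=\frac1K\sum_{k=1}^K\mathbb E\|\nabla f_k\|^p,\qquad \bar R=\frac1K\sum_{k=1}^KR_k,\qquad 
\varepsilon=\frac{\Delta}{\eta K}+\frac{\mathcal L\sigma^2\eta}{2},\qquad \kappa=\frac{\mathcal LC\rho\,\eta}{2}.
$$
When $\eta=\Theta(1/\sqrt K)$, both $\varepsilon$ and $\kappa$ are $\mathcal O(1/\sqrt K)$.

**Theorem 1.** *For every $\eta>0$ and $K\ge1$,*
$$
S_\alpha+\bar R\le\varepsilon+\kappa S_2. \tag{2}
$$

The two rates follow by substituting for $S_2$. We number them as Dutta et al. do.

**Proposition 2** (Special case). *If $\alpha=2$, $R_k=0$ and $\kappa<1$, then $S_2\le\varepsilon/(1-\kappa)$. For $\eta=\Theta(1/\sqrt K)$, this is $\mathcal O(1/\sqrt K)$.*

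**Proposition 3** (General case). *Suppose $\|\nabla f_k\|\le G$ for all $k$. Then, for every $\eta>0$,*
$$
S_\alpha\le\varepsilon+\kappa G^2-\bar R. \tag{3}
$$
*If $a:=1-\kappa G^{2-\alpha}>0$, then also*
$$
S_\alpha\le(\varepsilon-\bar R)/a. \tag{4}
$$
*For $\eta=\Theta(1/\sqrt K)$, these bounds are $\mathcal O(1/\sqrt K)-\bar R$ and $\mathcal O(1/\sqrt K)-\bar R/a$.*

The conditions $\kappa<1$ and $a>0$ are exactly the original step-size caps, and $a$ is the original constant.

*Remark 1 (What is removed).* The original proof of the general case cancels $\mathbb E\|\nabla f_k\|_{\mathbf A}^2$ against $\mathbb E\|\nabla f_k\|^\alpha$ at each iteration and then unrolls a recurrence. That requires an exchange of exponents, a step-size cap, and the factor $a$. But the term being cancelled carries a factor $\eta$, so a gradient bound already makes it of the same order as the noise. Bound (3) therefore uses none of these devices, and it needs only $S_2\le G^2$. We record (4) to recover the original constants. The lemma on layer-wise operators and the two separate unrollings are also gone.

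*Remark 2 (The published statement).* Two corrections are necessary. First, the published step-size $\mathcal O(1/\sqrt K)$ must be read as $\Theta(1/\sqrt K)$. Second, the published general bound has $+\bar R/a$, although the recurrence from which it is derived gives $-\bar R/a$. The version with the plus sign is true exactly when $\bar R\ge-\mathcal O(1/\sqrt K)$, and then it follows from (3). We thus obtain the published bound in every case in which it holds. Appendix A.2 gives the details.

**Layer-wise compression vs entire-model compression.** The layers enter (2) through $\sigma$, $\rho$, $C$ and the data of Assumption 6. Let the entire-model operators have constant $\bar\lambda=(1+\Omega_M)(1+\Omega_W)$, where $\bar\lambda\ge\max_j\lambda_j$. Dutta et al. make their comparison with $\bar\lambda=\max_j\lambda_j$ and noise of bounded variance.

**Proposition 4** (Comparison). *Suppose that, given $x_k$, each $g_k^i$ has mean $\nabla f_k$ and total variance at most $s_j^2$ in layer $j$. Then both schemes satisfy Assumption 4 with $\rho=1$, and with*
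$$
\sigma^2_{\rm layer}=\sum_j\lambda_js_j^2\ \le\ \bar\lambda\sum_js_j^2=\sigma^2_{\rm entire}.
$$
*If the schemes share $x_1$, $\eta$, the data of Assumption 6 and, where used, $G$, then each bound above is no larger for the layer-wise scheme.*

Taking $s_j=1$ gives the inequality $\sum_j\lambda_j\le L\max_j\lambda_j$ of Dutta et al. As in their paper, this compares upper bounds and does not order the actual errors.

**Unbounded gradients.** The next result is an addition to the main theorem. Its method, bounding the gradient by the function gap and accepting a geometric factor, is that of Lei et al. (2019) and Khaled and Richtárik (2020). Demidovich et al. (2023) apply it to biased SGD with $\alpha=2$.

**Proposition 5.** *Let $r=\frac1K\sum_{k=1}^K\max(-R_k,0)$ and $\beta=\mathcal L^2\rho\,\eta^2\max_j\lambda_j$. For every $\eta>0$,*
$$
S_\alpha\le e^{\beta K}(\varepsilon+r).
$$
*For $\eta=\Theta(1/\sqrt K)$, this gives $S_\alpha=\mathcal O(1/\sqrt K+r)$ without any gradient bound.*

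## 5 Study of Compression Methods

Assumption 6 is a hypothesis of the theorem. We now verify it for the operators in Lemma 2 of Dutta et al., so that the applications are also self-contained.

**Unbiased operators and Random $k$.** Suppose $\mathbb EQ_{W|j}(v)=w_jv$ and $\mathbb EQ_{M|j}(v)=m_jv$, with $w_j,m_j>0$. These factors equal $1$ for unbiased operators. For Random $k$, they are the fractions of coordinates kept. By (1) and Assumption 3,
$$
\mathbb E(\tilde g_k\mid x_k)=\mathbf B\nabla f_k,\qquad \mathbf B=\operatorname{diag}(m_1w_1\mathbf I_{d_1},\dots,m_Lw_L\mathbf I_{d_L}).
$$
Hence Assumption 6 holds with $\alpha=2$, $R_k=0$ and $\|\cdot\|=\|\cdot\|_{\mathbf B}$. This covers the first three cases of their lemma at once.

**signSGD.** The sign operator violates Assumption 5 near the origin. However, $\|\tilde g_k\|_2^2\le d$, so the conclusion of estimate (5) below holds with $\rho=0$ and $\sigma^2=d$. Theorem 1 uses Assumptions 4 and 5 for nothing else.

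For Assumption 6, consider a nonzero coordinate $\gamma$ of $\nabla f_k$. If the vote equals $\operatorname{sign}\gamma$, this coordinate contributes $|\gamma|$ to $\tilde g_k^\top\nabla f_k$. Otherwise it contributes at least $-|\gamma|$, and at least $n/2$ workers have an error of at least $|\gamma|$ there. Summing over coordinates gives
$$
\tilde g_k^\top\nabla f_k\ge\|\nabla f_k\|_1-\frac4n\sum_i\|g_k^i-\nabla f_k\|_1 .
$$
This extends the single-worker argument of Bernstein et al. (2018). Paz, Danjou, and El Mhamdi (2026) use a related count of wrong votes.

Suppose each worker's mean squared error in coordinate $\ell$ is at most $\nu_\ell^2/BS$, where $BS$ is the batch size. Theorem 1, with $\alpha=1$ and the $\ell_1$-norm, then yields
$$
S_1\le\frac{\Delta}{\eta K}+\frac{\mathcal Ld\eta}{2}+\frac{4\|\nu\|_1}{\sqrt{BS}} .
$$
The smaller residual $\mathcal O(1/BS)$ stated by Dutta et al. does not hold uniformly. For $d=n=1$, gradient $BS^{-1/2}$ and noise $N(0,1/BS)$, Assumption 6 forces $R_k\le-2\Phi(-1)/\sqrt{BS}$, where $\Phi$ is the standard normal distribution function.

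## 6 Conclusion

The convergence theorem for layer-wise bidirectional compression follows from one estimate across the network and one along the path of the iterates. Leaving the second moment of the gradient on the right-hand side until the end merges the two cases. It also shows that the general rate needs no cancellation and no step-size cap. The original constants and the comparison with entire-model compression are retained.

## References

Ajalloeian, A., and Stich, S. U. 2020. On the Convergence of SGD with Biased Gradients. arXiv:2008.00051.

Alistarh, D.; Grubic, D.; Li, J.; Tomioka, R.; and Vojnovic, M. 2017. QSGD: Communication-Efficient SGD via Gradient Quantization and Encoding. In *NeurIPS*.

Alistarh, D.; Hoefler, T.; Johansson, M.; Konstantinov, N.; Khirirat, S.; and Renggli, C. 2018. The Convergence of Sparsified Gradient Methods. In *NeurIPS*.

Bergou, E. H.; Gorbunov, E.; and Richtárik, P. 2019. Stochastic Three Points Method for Unconstrained Smooth Minimization. arXiv:1902.03591.

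Bernstein, J.; Wang, Y.-X.; Azizzadenesheli, K.; and Anandkumar, A. 2018. signSGD: Compressed Optimisation for Non-Convex Problems. In *ICML*.

Bottou, L.; Curtis, F. E.; and Nocedal, J. 2018. Optimization Methods for Large-Scale Machine Learning. *SIAM Review* 60(2).

Demidovich, Y.; Malinovsky, G.; Sokolov, I.; and Richtárik, P. 2023. A Guide Through the Zoo of Biased SGD. arXiv:2305.16296.

Duric, A.; Castberg, P. N.; Simensen, O. H.; Karlstad, O.; Wickstrøm, K. K.; Runkel, C.; and Ramezani-Kebrya, A. 2026. Layer-wise Adaptive Gradient Compression with Generalized Error Estimation. arXiv:2612.40589.

Dutta, A.; Bergou, E. H.; Abdelmoniem, A. M.; Ho, C.-Y.; Sahu, A. N.; Canini, M.; and Kalnis, P. 2020. On the Discrepancy between the Theoretical Analysis and Practical Implementations of Compressed Communication for Distributed Deep Learning. In *AAAI*. arXiv:1911.08250.

Ghadimi, S., and Lan, G. 2013. Stochastic First- and Zeroth-Order Methods for Nonconvex Stochastic Programming. *SIAM Journal on Optimization* 23(4).

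Khaled, A., and Richtárik, P. 2020. Better Theory for SGD in the Nonconvex World. arXiv:2002.03329.

Lei, Y.; Hu, T.; Li, G.; and Tang, K. 2019. Stochastic Gradient Descent for Nonconvex Learning without Bounded Gradient Assumptions. arXiv:1902.00908.

Paz, H.; Danjou, A.; and El Mhamdi, E. M. 2026. Robust Binary-Compressed Communication in Distributed Learning and the Optimality of SignSGD. arXiv:2612.02170.

Shi, S.; Tang, Z.; Wang, Q.; Zhao, K.; and Chu, X. 2019. Layer-wise Adaptive Gradient Sparsification for Distributed Deep Learning with Convergence Guarantees. arXiv:1911.08727.

## A Convergence Analysis: Proofs

### A.1 The main theorem

**Theorem 1.** *For every $\eta>0$ and $K\ge1$, we have $S_\alpha+\bar R\le\varepsilon+\kappa S_2$.*

*Proof.* Follow the update (1) back from the master to the workers:
$$
\mathbb E\|\tilde g_k\|_2^2
\le\sum_j(1+\Omega_M^j)\,\mathbb E\Big\|\frac1n\sum_iQ_{W|j}(g_k^{i,j})\Big\|_2^2
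\le\frac1n\sum_{i,j}\lambda_j\,\mathbb E\|g_k^{i,j}\|_2^2
\le\rho\,\mathbb E\|\nabla f_k\|_{\mathbf A}^2+\sigma^2. \tag{5}
$$
The first step is Assumption 5. The second is convexity of $\|\cdot\|_2^2$ followed by Assumption 5, and the third is Assumption 4. Since $\nabla f$ is Lipschitz, (5) shows inductively that every $x_k$ and $\tilde g_k$ is square integrable. All expectations below are therefore finite.

Next, integrate $\nabla f$ along the polygon $x_1,\dots,x_{K+1}$:
$$
f_1-f_{K+1}=\eta\sum_{k=1}^K\int_0^1\tilde g_k^\top\nabla f(x_k-t\eta\tilde g_k)\,dt
\ \ge\ \eta\sum_{k=1}^K\Big(\tilde g_k^\top\nabla f_k-\frac{\mathcal L\eta}{2}\|\tilde g_k\|_2^2\Big). \tag{6}
$$
The inequality holds because the gradient in the integral is within $\mathcal Lt\eta\|\tilde g_k\|_2$ of $\nabla f_k$.

Take expectations and divide by $\eta K$. The left side is at most $\Delta/(\eta K)$. By Assumption 6 and (5), the right side is at least $S_\alpha+\bar R-\frac{\mathcal L\eta}{2}(\rho CS_2+\sigma^2)$. ∎

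**Propositions 2 and 3.** *In the special case, $S_2\le\varepsilon/(1-\kappa)$. In the general case, (3) holds, and so does (4) when $a>0$.*

*Proof.* In (2), substitute $S_\alpha=S_2$, $\ S_2\le G^2$, and $S_2\le G^{2-\alpha}S_\alpha$, respectively. ∎

**Proposition 4.** *Under the stated variance bounds, $\sigma^2_{\rm layer}\le\sigma^2_{\rm entire}$, and the layer-wise bounds are no larger.*

*Proof.* In each layer, $\mathbb E\|g_k^{i,j}\|_2^2\le\mathbb E\|(\nabla f_k)^j\|_2^2+s_j^2$. Summing with weights $\lambda_j$, or with the constant weight $\bar\lambda$, gives the two versions of Assumption 4. Since $\|v\|_{\mathbf A}^2\le\bar\lambda\|v\|_2^2$, any $C$ that works for the entire model also works layer-wise. Thus neither $\varepsilon$ nor $\kappa$ is larger for the layer-wise scheme. Each bound is nondecreasing in both; for (4), note that $\varepsilon-\bar R\ge aS_\alpha\ge0$. ∎

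This completes the proof of the main theorem.

### A.2 Why the statement must be read as above

All examples use $d=1$, $f(x)=x^2/2$, $x_1=1$ and $\alpha=2$.

**The step-size.** Take exact gradients and no compression. The choice $\eta=K^{-2}$ is $\mathcal O(1/\sqrt K)$. However, $1-1/K\le x_k\le1$ for all $k\le K$, so $S_2\to1$.

**The sign.** Let $\eta=\Theta(1/\sqrt K)$, so that $a\to1$. Since $S_\alpha\ge0$, the published bound $S_\alpha\le\mathcal O(1/\sqrt K)+\bar R/a$ forces $\bar R\ge-\mathcal O(1/\sqrt K)$. Conversely, under this condition (3) gives $S_\alpha=\mathcal O(1/\sqrt K)$, and the published bound follows by enlarging its constant. The condition can fail, because exact gradient descent satisfies Assumption 6 with $R_k$ equal to any negative constant.

**The growth condition.** It is not enough to impose Assumption 4 on the average of the workers' gradients. Let two workers have gradients $2x+1+x^2$ and $-(1+x^2)$, whose average is exactly $f'(x)$. Let each independently send twice its gradient or zero, with equal probability. Take $Q_M$ to be the identity and $\eta=1/\sqrt K$. All the other assumptions hold, with $R_k=0$.

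With probability at least $4^{-K}$, the second worker alone transmits at every step. On this event, $x_{k+1}=x_k+\eta(1+x_k^2)$. Passing from $2^m$ to $2^{m+1}$ takes at most $\lceil2^{-m}/\eta\rceil$ steps, so $\eta x_k\ge2$ after $\mathcal O(\sqrt K)$ steps. Since $\eta x_{k+1}\ge(\eta x_k)^2$, we obtain $x_K\ge2^{2^{K-\mathcal O(\sqrt K)}}$ on this event. Hence $S_2\to\infty$.

### A.3 Unbounded gradients

**Proposition 5.** *For every $\eta>0$, we have $S_\alpha\le e^{\beta K}(\varepsilon+r)$.*

*Proof.* Apply (6) to the single step from $x$ to $x-\nabla f(x)/\mathcal L$. This gives $\|\nabla f(x)\|_2^2\le2\mathcal L(f(x)-f^\star)$. Put
$$
V_m=\mathbb E(f_m-f^\star)+\eta\sum_{k<m}\mathbb E\|\nabla f_k\|^\alpha,\qquad b=\eta K(\varepsilon+r).
$$
Then $\mathbb E\|\nabla f_k\|_{\mathbf A}^2\le2\mathcal L(\max_j\lambda_j)V_k$. Stop (6) after $m-1\le K$ steps, take expectations, and use (5) and Assumption 6. The result is
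$$
V_m\le b+\beta\sum_{k<m}V_k .
$$
By induction, $V_m\le b(1+\beta)^{m-1}$. Therefore $\eta KS_\alpha\le V_{K+1}\le b\,e^{\beta K}$. ∎
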